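\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\T}{^{\rm T}}

\begin{document}
\begin{frontmatter}

\title{A Short Stability Proof for Adaptive Control of MIMO Systems with Unknown Control Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This study revisits the theorem of Glushchenko and Lastochkin on model reference adaptive control of linear multi-input multi-output (MIMO) plants with unknown matrices. As in that theorem, the matching condition holds, the control matrix has full column rank, and the regressor is finitely exciting. A self-contained proof is given that uses neither a Lyapunov function nor the Kalman--Yakubovich--Popov lemma. It rests on one scalar inequality and one integration by parts. For gains $\gamma_0>0$, $\gamma_1\ge0$ it yields: 1) element-wise monotonicity of the parameter error; 2) boundedness of the tracking and parameter errors; 3) their exponential convergence whenever $\gamma_1>0$ or the reference model signals have positive mean power. The guaranteed rate is at least the original one, and the original assumption on excitation propagation is not needed. An example shows that two qualifications of the original wording are unavoidable: convergence may fail if $\gamma_1=0$, and the reference model limits the tracking rate.
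\end{abstract}

\begin{keyword}
adaptive control, exponential convergence, unknown control matrix, finite excitation, variation of constants.
\end{keyword}

\end{frontmatter}

\section{Introduction}
Classical Model Reference Adaptive Control (MRAC) needs prior information on the control matrix $B$, and its parameter convergence relies on persistent excitation \citep{IS}. Building on dynamic regressor extension and mixing (DREM) \citep{DREM}, \citet{ECC} and \citet{PartI} designed laws that avoid both requirements. Our subject is the MIMO result of this line of work, Theorem~1 of \citet{GL}, called the \emph{original theorem} below.

Its proof has two stages. Firstly, excitation is traced through a chain of filters, using an assumption on a filter constant and results from other papers. Secondly, the Kalman--Yakubovich--Popov (KYP) lemma supplies a quadratic Lyapunov function. A square is completed under the trace, and separate differential inequalities are solved before and after the end of excitation.

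The same statement appears for pole placement in \citep{APPC}, with the proof referred to \citep{PartI}. The shortest version of the argument known to us is the one for switched plants in \citep{SW}. There the first differential inequality is replaced by the absence of finite escape. The KYP lemma, the trace computation and the excitation assumption remain.

Another standard route treats the feedback gain error as a vanishing perturbation of the reference dynamics; see \citep{WBW} for a discrete-time instance. That route needs the gain error to vanish and the growth of the reference to be restricted. The hypotheses of the original theorem guarantee neither.

The proof below starts from the following observation. Once adaptation is on, the input of the tracking error equation is bounded by a constant times $p-\dot p$, where $p$ is the norm of the parameter error. This bound contains neither the plant state nor the reference, so no feedback loop is left to analyze. The contribution has three parts: 1) the Lyapunov analysis is replaced by this observation and an integration by parts; 2) the excitation stage is proved in a few lines without the extra assumption; 3) the cases with $\gamma_1=0$ in which the claimed exponential convergence holds are determined exactly.

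The controller and the one-line monotonicity argument are taken from \citep{GL}, and the treatment of the initial time interval follows \citep{SW}. Preservation of excitation by the regressor extension is known \citep{YO,AUKV}, and a continuity argument for the scalar regressor is used in \citep{APPC}. What we need of these facts is proved here. Variation of constants \citep{IS} and domination of a linear term by a quadratic one, as in nonlinear damping \citep{KKK}, are classical tools.

Section 2 states the problem, and Section 3 reduces the closed loop to two equations. Section 4 contains the theorem, and Section 5 shows its limits by an example. The proofs are in Appendix.

\textbf{\emph{Notation.}} $\|.\|$ denotes the Euclidean vector norm and the induced matrix norm, except that $\|\tilde\theta\|:=\|vec(\tilde\theta)\|$ for the parameter error. The adjugate of a square matrix satisfies ${\rm adj}\{F\}F=\det\{F\}I$. Solutions are locally absolutely continuous and satisfy their equations almost everywhere (a.e.).

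\textbf{\emph{Definition 1.}} \emph{A signal $\Phi$ is finitely exciting ($\Phi\in{\rm FE}$) over $[t_r^+;t_e]$, where $0\le t_r^+<t_e$, if for some $\alpha>0$}
\begin{equation}\label{fe}
\int_{t_r^+}^{t_e}\Phi(\tau)\Phi\T(\tau)\,d\tau\ge\alpha I.
\end{equation}

\section{Problem Statement}
Let the plant and the reference model be
\begin{gather}
\dot x=Ax+Bu,\quad x(0)=x_0,\label{plant}\\
\dot x_{ref}=A_{ref}x_{ref}+B_{ref}r,\label{ref}
\end{gather}
where $x,x_{ref}\in\mathbb{R}^n$ and $u,r\in\mathbb{R}^m$. The constants $A$, $B$, $x_0$ are unknown, $B$ has full column rank, and $\Phi=[x\T\;\;u\T]\T$ is measured. The reference $r$ is locally square integrable and may be unbounded.

The matrix $A_{ref}$ is Hurwitz. Let $-a_*<0$ be the largest real part of its eigenvalues. For each $a\in(0;a_*)$ there is $M\ge1$ such that
\begin{equation}\label{semi}
\|e^{A_{ref}t}\|\le Me^{-at}\quad\forall t\ge0.
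\end{equation}

\textbf{\emph{Assumption 1.}} \emph{For some $\theta\T=[K_x\;\;K_r]$ the matching condition holds:}
\begin{equation}\label{match}
A+BK_x=A_{ref},\quad BK_r=B_{ref}.
\end{equation}

The control is $u=\hat\theta\T\omega$, where $\hat\theta\T=[\hat K_x\;\;\hat K_r]$ and $\omega=[x\T\;\;r\T]\T$. By \eqref{match}, the errors $e_{ref}=x-x_{ref}$ and $\tilde\theta=\hat\theta-\theta$ satisfy
\begin{equation}\label{err}
\dot e_{ref}=A_{ref}e_{ref}+B\tilde\theta\T\omega.
\end{equation}

\textbf{\emph{Goal.}} \emph{For the adaptive law of \citep{GL} and $\Phi\in{\rm FE}$, establish monotonicity of each element of $\tilde\theta$, and boundedness and exponential decay of $\xi=[e_{ref}\T\;\;vec\T(\tilde\theta)]\T$, with the rate expressed through the gains.}

\section{Main Result}
This section recalls the controller of \citep{GL} without change and verifies the identities used later. Its constants $l,k,\sigma>0$ are arbitrary.

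\subsection{Parameterization}
Let $\dot{\overline\Phi}=-l\overline\Phi+\Phi$, $\overline\Phi(0)=0$, and let $\overline x$ consist of the first $n$ elements of $\overline\Phi$. Define
\begin{equation}\label{bar}
\overline\varphi=\begin{bmatrix}\overline\Phi\\ e^{-lt}\end{bmatrix},
\quad\text{so that}\quad
\dot{\overline\varphi}+l\overline\varphi=\begin{bmatrix}\Phi\\0\end{bmatrix}.
\end{equation}
The signals $\overline z:=x-l\overline x$ and $[A\;\;B\;\;x_0]\overline\varphi$ coincide, since both solve $\dot w=-lw+Ax+Bu$, $w(0)=x_0$. The DREM step is
\begin{equation}\label{drem}
\begin{gathered}
F(t)=\int_0^te^{-k(t-\tau)}\overline\varphi\,\overline\varphi\T d\tau,\quad \varphi=\det\{F\},\\
z(t)={\rm adj}\{F(t)\}\int_0^te^{-k(t-\tau)}\overline\varphi\,\overline z\T d\tau.
\end{gathered}
\end{equation}
Hence $z\T=\varphi[A\;\;B\;\;x_0]$, whose first two blocks are $z_A=\varphi A$ and $z_B=\varphi B$. Next, let
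\begin{equation}\label{delta}
\begin{gathered}
\Delta=\det\{z_B\T z_B\}=\varphi^{2m}\det\{B\T B\},\\
y_\theta\T={\rm adj}\{z_B\T z_B\}\,z_B\T\,[\varphi A_{ref}-z_A\;\;\;\varphi B_{ref}].
\end{gathered}
\end{equation}
By \eqref{match}, the last bracket equals $z_B\theta\T$. Thus $y_\theta=\Delta\theta$.

\subsection{Adaptive Law}
The law is built from the signals
\begin{equation}\label{Om}
\Omega=\int_0^te^{-\sigma\tau}\Delta^2d\tau,\quad
\Upsilon_\theta=\int_0^te^{-\sigma\tau}\Delta y_\theta\,d\tau,
\end{equation}
and has the form
\begin{equation}\label{law}
\begin{gathered}
\dot{\hat\theta}=-\gamma\Omega(\Omega\hat\theta-\Upsilon_\theta),\\
\gamma=\begin{cases}0,&\Omega=0,\\
\big(\gamma_0\lambda_{\max}(\omega\omega\T)+\gamma_1\big)/\Omega^2,&\Omega>0.\end{cases}
\end{gathered}
\end{equation}
As $\Upsilon_\theta=\Omega\theta$ and $\lambda_{\max}(\omega\omega\T)=\|\omega\|^2$, it reduces to
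\begin{equation}\label{red}
\dot{\tilde\theta}=-g\tilde\theta,\quad
g=\begin{cases}0,&\Omega=0,\\ \gamma_0\|\omega\|^2+\gamma_1,&\Omega>0.\end{cases}
\end{equation}
Apart from \eqref{err} and \eqref{red}, the analysis needs only the fact that adaptation is on from $t_e$ onwards.

\textbf{\emph{Proposition 1.}} \emph{Let $u$ be any locally square integrable input of \eqref{plant}. If $\Phi\in{\rm FE}$ over $[t_r^+;t_e]$, then $\Omega(t)\ge\Omega(t_e)>0$ for $t\ge t_e$.}

{\it See Appendix for the proof.}

\section{Stability Analysis and Some Remarks}
As in the original theorem, the hypothesis $\Phi\in{\rm FE}$ refers to a closed-loop solution given on $[0;t_e]$. Its continuation to all $t\ge0$ is part of the conclusion.

\textbf{\emph{Theorem 1.}} \emph{In the setting of Section 2, let $\Phi\in{\rm FE}$ over $[t_r^+;t_e]$, $\gamma_0>0$ and $\gamma_1\ge0$. Then under the law \eqref{law} the solution exists for all $t\ge0$, and:}
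\begin{enumerate}
\item \emph{$|\tilde\theta_i(t_a)|\le|\tilde\theta_i(t_b)|$ for each element $\tilde\theta_i$ and all $t_a\ge t_b$;}
\item \emph{$\xi\in L_\infty$;}
\item \emph{with}
\[
\beta=\gamma_1+\gamma_0\nu,\quad\nu=\inf_{t\ge t_e}\|\omega(t)\|^2,
\]
\emph{for every $\eta\in[0;\beta]$ such that $\eta<a_*$ there is a constant $C$ for which}
\begin{equation}\label{main}
\|\xi(t)\|\le Ce^{-\eta(t-t_e)}\|\xi(t_e)\|\quad\forall t\ge t_e.
\end{equation}
\end{enumerate}
\emph{For any $a\in(\eta;a_*)$ and $M$ from \eqref{semi}, one can take}
\[
C=1+M+\frac{M\|B\|(1+a)}{2\sqrt{\gamma_0}\,(a-\eta)}.
\]
\emph{In particular, $\xi\to0$ exponentially if $\beta>0$, which is always so for $\gamma_1>0$.}

{\it See Appendix for the proof.}

\textbf{\emph{Remark 1.}} \emph{The original theorem takes $\gamma_0\ge1$, $\gamma_1\ge0$ and describes the minimum rate as proportional to these gains. The rate that its proof actually gives for $\|\xi\|$, in (A12)--(A14) of \citep{GL}, is}
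\[
\eta_0=\min\Big\{\frac{\mu\lambda_{\min}(P)}{2\lambda_{\max}(P)};\;\kappa+\gamma_1\Big\}.
\]
\emph{Here $0\le\kappa I\le\gamma_0\|\omega\|^2I-\omega\omega\T$ for $t\ge t_e$, the pair $(A,B)$ is controllable, and $P>0$, $\mu>0$ satisfy}
\[
A_{ref}\T P+PA_{ref}=-QQ\T-\mu P,\quad PB=QK.
\]
\emph{The choice $\eta=\eta_0$ is always allowed in \eqref{main}. Indeed, $\kappa\le(\gamma_0-1)\nu$ gives $\eta_0\le\beta$. Next, let $q^*A_{ref}=sq^*$, $q\ne0$, and $v=P^{-1}q$. The pair $(A_{ref},B)$ is controllable by \eqref{match}, so $K\T Q\T v=B\T q\ne0$. Then}
\[
(2\,{\rm Re}\,s+\mu)\,v^*Pv=-\|Q\T v\|^2<0,
\]
\emph{whence $\eta_0\le\mu/2<a_*$. This comparison is not used in the proofs.}

\textbf{\emph{Remark 2.}} \emph{Assumption 2 of \citep{GL} requires $l$ to be such that $\overline\Phi\in{\rm FE}$ implies $\overline\varphi\in{\rm FE}$. The proof of Proposition 1 shows that $\Phi\in{\rm FE}$ gives $\overline\varphi\in{\rm FE}$ for every $l$. Controllability, a growth bound on $\Delta$ and an upper bound on $\Omega$ are not needed either.}

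If $\beta=0$, then also $\eta_0=0$, so neither estimate gives convergence, although the original statement asserts it. The following supplement settles this case. It also gives the exact dependence of the parameter convergence rate on the gains. Define the lower mean power of the reference model signals,
\[
\overline\nu=\liminf_{t\to\infty}\frac1t\int_0^t\big(\|x_{ref}\|^2+\|r\|^2\big)d\tau\in[0;\infty],
\]
which does not depend on the plant.

\textbf{\emph{Proposition 2.}} \emph{Let the hypotheses of Theorem 1 hold and $\tilde\theta(0)\ne0$. Then}
\begin{equation}\label{exact}
\liminf_{t\to\infty}\frac{-\ln\|\tilde\theta(t)\|}{t}=\gamma_1+\gamma_0\overline\nu,
\end{equation}
\emph{and $\|\xi(t)\|=O(e^{-\eta t})$ whenever $0\le\eta<\min\{a_*;\gamma_1+\gamma_0\overline\nu\}$. Hence $\xi\to0$ exponentially if and only if $\gamma_1+\gamma_0\overline\nu>0$.}

{\it See Appendix for the proof.}

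If $\tilde\theta(0)=0$, then $\tilde\theta\equiv0$, and exponential convergence is immediate from \eqref{err}.

\section{Analytical Example}
Let $n=m=1$, $\gamma_0>0$, $\gamma_1\ge0$, and
\begin{gather*}
A=A_{ref}=-1,\quad B=B_{ref}=1,\quad r=e^{-t},\\
x(0)=x_{ref}(0)=0,\quad\hat K_x(0)=0,\quad\hat K_r(0)=2,
\end{gather*}
so that $K_x=0$ and $K_r=1$. Let $(x,\rho)$ solve
\begin{equation}\label{ex}
\begin{gathered}
\dot x=-x+u,\quad u=(1+\rho)e^{-t},\\
\dot\rho=-\big(\gamma_0(x^2+e^{-2t})+\gamma_1\big)\rho,\quad\rho(0)=1.
\end{gathered}
\end{equation}
Then $0<\rho\le1$ and $0<x\le2te^{-t}$ for $t>0$, so the solution is global. Since also $x(0)=0$ and $u(0)=2$, the continuous functions $x$ and $u$ are linearly independent on every interval $[0;t_e]$. Thus $\Phi\in{\rm FE}$ over each such interval, and $\Omega(t)>0$ for all $t>0$ by Proposition 1.

Consequently, \eqref{ex} with $\hat K_x=0$, $\hat K_r=1+\rho$ is a closed-loop solution. For $\gamma_0\ge1$ it meets every hypothesis of the original theorem. It has two consequences.

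Firstly, let $\gamma_1=0$. As
\[
\int_0^\infty\|\omega\|^2dt\le\int_0^\infty(4t^2+1)e^{-2t}dt=\frac32,
\]
the parameter error satisfies $\rho(t)\ge e^{-3\gamma_0/2}$ for all $t$. So the original convergence claim is false for $\gamma_1=0$ without a further condition.

Secondly, for any gains $e_{ref}(t)=e^{-t}\int_0^t\rho\,d\tau$, and this integral is positive and increasing for $t>0$. So $\xi$ cannot decay at a rate above $a_*=1$. Proportionality to the gains therefore holds for $\tilde\theta$ without limit, by \eqref{exact}, but can be guaranteed for $\xi$ only up to $a_*$.

\section{Conclusion}
The stability theorem of \citep{GL} has been derived from a scalar bound on the input of the error equation, with fewer hypotheses and no loss in the guaranteed rate. Under the matching, rank and finite excitation conditions, with $\gamma_0>0$ and a nonzero initial parameter error, convergence is exponential exactly when $\gamma_1>0$ or the reference model signals have positive lower mean power. Finite excitation of $\Phi$ remains a hypothesis, as in the original work.

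\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix}
{\it Proof of Proposition 1.} Let $v\T F(t_e)v=0$, where $v=[v_1\T\;\;v_2]\T$ and $v_2\in\mathbb{R}$. By \eqref{drem}, $v\T\overline\varphi\equiv0$ on $[0;t_e]$. Then \eqref{bar} gives $v_1\T\Phi=0$ a.e.\ on this interval, so $v_1=0$ by \eqref{fe}. What remains is $v_2e^{-lt}\equiv0$, so $v=0$.

Hence $\varphi(t_e)>0$, and $\Delta(t_e)>0$ by \eqref{delta}. As $\Delta$ is continuous, \eqref{Om} gives $\Omega(t)\ge\Omega(t_e)>0$ for $t\ge t_e$. Q.E.D.

{\it Proof of Theorem 1.} By \eqref{red},
\begin{equation}\label{sol}
\tilde\theta(t)=e^{-\int_0^tg\,d\tau}\,\tilde\theta(0),\quad g\ge0,
\end{equation}
which is statement (1). So $\hat\theta$ is bounded, and $x$ obeys a linear equation with bounded coefficients and a locally integrable input. Neither $x$ nor the filter states can therefore escape in finite time. By Proposition 1 the law does not switch after $t_e$, so the solution continues to all $t\ge0$. Being continuous, $\xi$ is bounded on $[0;t_e]$. Statement (2) thus follows from statement (3) with $\eta=0$.

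To prove (3), take $t_e$ as the origin of time and put $p=\|\tilde\theta\|$. By Proposition 1 and \eqref{sol}, $\dot p=-gp$ with $g=\gamma_0\|\omega\|^2+\gamma_1$. Since $2\sqrt{\gamma_0}\,\|\omega\|\le1+\gamma_0\|\omega\|^2\le1+g$,
\begin{equation}\label{key}
2\sqrt{\gamma_0}\,\|\tilde\theta\T\omega\|\le(1+g)p=p-\dot p.
\end{equation}
Variation of constants in \eqref{err}, with \eqref{semi} and \eqref{key}, gives
\begin{equation}\label{voc}
\|e_{ref}(t)\|\le Me^{-at}\|e_{ref}(0)\|+\frac{M\|B\|}{2\sqrt{\gamma_0}}J(t),
\end{equation}
where, integrating by parts,
\begin{equation}\label{parts}
\begin{aligned}
J(t)&:=\int_0^te^{-a(t-\tau)}(p-\dot p)\,d\tau\\
&=e^{-at}p(0)-p(t)+(1+a)\!\int_0^t\!e^{-a(t-\tau)}p\,d\tau.
\end{aligned}
\end{equation}
As $g\ge\beta\ge\eta$, we have $0\le p(t)\le e^{-\eta t}p(0)$. Therefore
\begin{align*}
J(t)&\le p(0)\Big[e^{-at}+\frac{1+a}{a-\eta}\big(e^{-\eta t}-e^{-at}\big)\Big]\\
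&\le\frac{1+a}{a-\eta}\,e^{-\eta t}p(0),
\end{align*}
because $1+a\ge a-\eta>0$. Substituting this into \eqref{voc} and using $\|\xi\|\le\|e_{ref}\|+p$ gives \eqref{main} with the stated $C$. Q.E.D.

{\it Proof of Proposition 2.} Return to the original time, and keep $p=\|\tilde\theta\|$. For $t\ge t_e$,
\[
2\gamma_0\|\tilde\theta\T\omega\|^2\le2gp^2=-\tfrac{d}{dt}p^2,
\]
so $\tilde\theta\T\omega\in L_2$. Convolution with an integrable kernel preserves $L_2$, hence $e_{ref}\in L_2$ by \eqref{err} and \eqref{semi}.

The signals $\omega$ and $[x_{ref}\T\;\;r\T]\T$ differ by $[e_{ref}\T\;\;0]\T$. Their $L_2[0;t]$ norms therefore differ by at most a constant independent of $t$. Dividing these norms by $\sqrt t$ shows that
\[
\liminf_{t\to\infty}\frac1t\int_0^t\|\omega\|^2d\tau=\overline\nu.
\]
By \eqref{sol}, for $t\ge t_e$,
\[
-\ln p(t)={\rm const}+\gamma_1t+\gamma_0\int_0^t\|\omega\|^2d\tau,
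\]
which proves \eqref{exact}. If $0\le\eta<\min\{a_*;\gamma_1+\gamma_0\overline\nu\}$, then $p=O(e^{-\eta t})$, and \eqref{voc}, \eqref{parts} with $a\in(\eta;a_*)$ give $\|e_{ref}\|=O(e^{-\eta t})$. Conversely, exponential decay of $\xi$ makes the left-hand side of \eqref{exact} positive. Q.E.D.

\end{document}
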